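# Rigidity of Self-Dual Smoothing Outside Hilbert Space

Claude

*Autonomous unpublished manuscript*

Goebel's self-dual smoothing rests on an identity between Moreau envelopes, additions of a squared norm, and rescalings. We prove that on a real Banach space whose norm does not come from an inner product, finite compositions of these operations satisfy only the trivial identities. Apart from dilations, none of them is self-dual. On such a space, exactly two one-parameter families of kernels that are finite sums of squared norms give self-dual operators. Allowing infima in the kernel, we determine the finite-valued kernels that are self-dual on all Banach spaces at once. Finally, on reflexive spaces satisfying a third-order condition, which holds in $L^p$ for $1<p<\infty$, $p\ne2$, a continuous mixture of envelopes and additions is self-dual only when the two enter in equal parts at almost every time.

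Keywords: Convex functions, self-dual smoothing, Moreau envelopes, inner product spaces, saddle functions

2020 Mathematics Subject Classification: 52A41, 46C15, 46B20, 49N15

## 1. Introduction

Let $j=\frac12\|\cdot\|^2$, and let $e_\lambda f$ be the Moreau envelope of a convex function $f$. Goebel [6] proved that in a Hilbert space the functions

$$s_\lambda f=(1-\lambda^2)e_\lambda f+\lambda j,\qquad \lambda\in(0,1),$$

satisfy $(s_\lambda f)^*=s_\lambda(f^*)$. Bauschke, Moffat and Wang [2] expressed $s_\lambda$ through the proximal average, and Wang [11] treated monotone operators. The kernel average of Bauschke and Wang [3] has a conjugacy formula in reflexive spaces, so averaging $f$ with $j$ is a self-dual operation there too. These works construct examples. In a Hilbert space squares can be expanded, and each example can be written in many ways. Without an inner product the different formulas need not agree. We ask which of them remain self-dual.

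Conjugacy exchanges Moreau envelopes with additions of multiples of $j$, so Goebel's theorem is an identity between two compositions of these operations and rescalings. Our main result, Theorem 2.2, says that *a nontrivial identity between two such finite compositions, of any length, forces the space to be a Hilbert space*. No smoothness or reflexivity is assumed. The closest precedent is Carlsson's theorem [5] that a nontrivial linear identity between squared norms forces an inner product; see also [1, 9]. The identities considered here contain nested infima over the whole space, so they do not restrict to planes as Carlsson's do.

We then turn to formulas of other shapes, in which $f$ still occurs once. With a single infimum and a finite sum of squared norms, exactly two families are self-dual on a given non-Hilbert space, up to dilation (Theorem 2.5). With auxiliary infima and a finite-valued kernel, self-duality on all Banach spaces means that conjugacy merely permutes the terms of the shortest formula (Theorem 2.8). Section 3 extends the two families to saddle functions on reflexive spaces. Section 4 proves a continuous version of the main result under a third-order condition on the norm.

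## 2. The case of convex functions

### 2.1. Preliminaries

All spaces are real, nonzero Banach spaces. We call $X$ *Hilbert* if its given norm comes from an inner product. This holds if and only if $X^*$ is Hilbert, and if and only if $j$ is a quadratic form on each plane in $X$.

We write $j$ for half the squared norm on any space, so that $j^*=j$. The duality mapping $J=\partial j$ satisfies $J(tx)=tJx$ for real $t$, and $\langle x^*,x\rangle=\|x\|^2$ for $x^*\in Jx$. By $\Gamma(X)$ we denote the proper, lower semicontinuous, convex functions on $X$, and by $\delta_u$ the indicator of $\{u\}$.

If $F\in\Gamma(X)$, $A$ is bounded and linear, and $G$ is finite, continuous and convex, then

$$(F+G\circ A)^*(y)=\min_w\{F^*(y-A^*w)+G^*(w)\};\tag{1}$$

see [12, Theorem 2.8.3].

Each operator $T$ below is given by a formula that makes sense on both $X$ and $X^*$. It is *self-dual on $X$* if $(Tf)^*=T(f^*)$ for all $f\in\Gamma(X)$. For $\alpha,c>0$ and $\rho\ne0$, put

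$$q_\alpha f=f+\alpha j,\qquad e_\alpha f(x)=\inf_u\{f(u)+\alpha^{-1}j(x-u)\},\qquad \sigma_{c,\rho}f(x)=cf(x/\rho).$$

These operations preserve $\Gamma(X)$, the function $e_\alpha f$ is finite, and

$$(q_\alpha f)^*=e_\alpha (f^*),\qquad (e_\alpha f)^*=q_\alpha (f^*),\qquad(\sigma_{c,\rho}f)^*=\sigma_{c,c/\rho}(f^*).\tag{2}$$

In particular, the *dilations* $\sigma_{\rho^2,\rho}$ are self-dual.

### 2.2. Chains of Moreau envelopes

**Definition 2.1.** A *chain* is a finite composition of the *letters* $q_\alpha$, $e_\alpha$ and the rescalings $\sigma_{c,\rho}$.

In every space, rescalings form a group and

$$q_\alpha q_\beta=q_{\alpha+\beta},\quad e_\alpha e_\beta=e_{\alpha+\beta},\quad \sigma_{c,\rho}q_\alpha=q_{c\alpha/\rho^2}\sigma_{c,\rho},\quad \sigma_{c,\rho}e_\alpha=e_{\rho^2\alpha/c}\sigma_{c,\rho}.\tag{3}$$

These trivial identities bring each chain to a *normal form* $\sigma_{c,\rho}W$, where $W$ is a possibly empty word in which the two kinds of letters alternate. The chain *begins* with the letter of $W$ that is applied first.

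**Theorem 2.2.** *If $X$ is not Hilbert, then two chains that agree on $\Gamma(X)$ have the same normal form, including all parameters.*

Thus the semigroups $(q_\alpha)$ and $(e_\alpha)$ generate their free product. In a Hilbert space, by contrast, [6, Theorem 2.2] reads

$$q_\lambda\,\sigma_{c,1}\,e_\lambda=e_\lambda\,\sigma_{c,c}\,q_\lambda,\qquad c=1-\lambda^2,$$

and [6, Proposition 2.4] gives further identities of this kind.

**Corollary 2.3.** *If $X$ is not Hilbert, the only chains that are self-dual on $X$ are the dilations.*

For a chain $U=\sigma_{c,\rho}W$, let $U^\dagger$ be the chain obtained by the substitutions in (2). Induction on the length gives

$$Uf(x)=\inf_u\{cf(u)+U\delta_u(x)\},\qquad (Uf)^*=U^\dagger(f^*).\tag{4}$$

The operator $U$ determines $c$, since $U(f+1)=Uf+c$. For chains $U,U'$ with the same $c$, (4) shows that the following are equivalent:

- $U$ and $U'$ agree on $\Gamma(X)$;
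- they agree on all $\delta_u$;
- they agree on all continuous linear functions;
- $U^\dagger$ and $U'^\dagger$ agree on $\Gamma(X^*)$.

Most of the work lies in the next lemma. Its proof first extracts regularity of the norm from the assumed identity, and then differentiates the identity.

**Lemma 2.4.** *If two chains that begin with letters of different kinds agree on $\Gamma(X)$, then $X$ is Hilbert.*

**Proof.** Let $U'$ begin with an envelope and $U$ with an addition. As $U\delta_0=U'\delta_0$ is finite, $U$ contains an envelope. Hence $U=Vq_\alpha$, where $V$ begins with an envelope. Put $K(u,x)=V\delta_u(x)$ and $K'(u,x)=U'\delta_u(x)$. For some $\gamma>0$,

$$K'(u,x)=K(u,x)+\gamma j(u).\tag{5}$$

Moving the rescaling of $V$ to the right by (3), and writing $\Delta z_k=z_k-z_{k-1}$, we have

$$K(u,x)=\inf\Big\{\sum_{k=1}^n\big[l_k^{-1}j(\Delta z_k)+m_kj(z_k)\big]\ \Big|\ z_0=\rho u,\ z_n=x\Big\},$$

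with $n\ge1$, $l_k>0$, $m_k\ge0$ and $\rho\ne0$. The kernel $K'$ has the same form, and we mark its data by primes.

*Step 1: $j$ is strongly convex.* The scalar recurrence

$$l_{k+1}^{-1}\Delta\phi_{k+1}=l_k^{-1}\Delta\phi_k+m_k\phi_k,\qquad 1\le k<n,\tag{6}$$

has a solution with $0=\phi_0<\phi_1<\dots<\phi_n=1$. Fix $x\in X$ and $x^*\in Jx$, and for $t>0$ let

$$\chi_t(v)=j(tx+v)-t^2j(x)-t\langle x^*,v\rangle\ \ge0.$$

Substitute $z_k=t\phi_kx+w_k$ in $K(u,tx)$. By (6), the terms linear in $w_1,\dots,w_{n-1}$ cancel. Therefore

$$K(u,tx)=At^2j(x)-Bt\langle x^*,u\rangle+R_t(u),$$

where the numbers $A,B$ depend only on the chain, and

$$R_t(u)=\inf\Big\{\sum_{k=1}^n\big[l_k^{-1}\chi_{t\Delta\phi_k}(\Delta w_k)+m_k\chi_{t\phi_k}(w_k)\big]\ \Big|\ w_0=\rho u,\ w_n=0\Big\}.\tag{7}$$

The choice $w_1=\dots=w_n=0$ gives

$$0\le R_t(u)\le l_1^{-1}\chi_{t\phi_1}(-\rho u).\tag{8}$$

Since $\chi_t(sx)=s^2j(x)$, both $R_t(sx)$ and $R'_t(sx)$ are $O(s^2)$. Comparing the terms of order zero and one in $s$ in (5), with $x\neq0$, yields $A=A'$ and $B=B'$. Thus

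$$R'_t(u)=R_t(u)+\gamma j(u).\tag{9}$$

Take $t=1/\phi_1'$ and use (8) for both chains. With $\kappa=\gamma l_1'/\rho'^2$, we obtain

$$j(x+v)\ge j(x)+\langle x^*,v\rangle+\kappa j(v)\qquad\text{for all }x,v\in X,\ x^*\in Jx.\tag{10}$$

In particular, $X$ is uniformly convex, hence reflexive.

*Step 2: $J$ is Lipschitz.* The chains $U^\dagger$ and $U'^\dagger$ agree on $\Gamma(X^*)$ and begin with letters of different kinds. So (10) holds on $X^*$, with some $\kappa^*>0$. For $x_i^*\in Jx_i$, adding two instances of it gives

$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge\kappa^*\|x_1^*-x_2^*\|^2.$$

Hence $J$ is single-valued and Lipschitz.

*Step 3: $j$ is quadratic.* Let $E\subset X$ be a plane. A Lipschitz mapping from a finite-dimensional space to a reflexive space is differentiable almost everywhere [4, Chapter 6]. Choose $x\in E$ at which $J|_E$ has a derivative $H:E\to X^*$. For $v\in E$, as $t\to\infty$,

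$$\nabla\chi_t(v)=t\big(J(x+v/t)-Jx\big)\to Hv$$

in norm. Integration along $[0,v]$ gives $\chi_t(v)\to Q(v):=\frac12\langle Hv,v\rangle$.

Let $\psi$ solve (6) with $\psi_0=\rho$ and $\psi_n=0$; the second condition is arranged by subtracting a multiple of $\phi$. Fix $u\in E$, let $F_t(w_1,\dots,w_{n-1})$ be the sum in (7), and put $\bar w_k=\psi_ku$. Then

$$F_t(\bar w)\to CQ(u),\qquad C=\sum_k\big[l_k^{-1}(\Delta\psi_k)^2+m_k\psi_k^2\big].$$

The $k$-th partial gradient of $F_t$ at $\bar w$ tends to

$$\big(l_k^{-1}\Delta\psi_k-l_{k+1}^{-1}\Delta\psi_{k+1}+m_k\psi_k\big)Hu=0.$$

Each $\chi_t$ is a translate of $j$ plus an affine function. By (10), there is $\kappa_1>0$, independent of $t$, such that

$$F_t(\bar w+d)\ge F_t(\bar w)+\langle\nabla F_t(\bar w),d\rangle+\kappa_1\|d\|^2\qquad\text{for all }d\in X^{n-1}.$$

Hence $0\le F_t(\bar w)-R_t(u)\le\|\nabla F_t(\bar w)\|^2/(4\kappa_1)\to0$, and $R_t(u)\to CQ(u)$. Likewise $R_t'(u)\to C'Q(u)$. Now (9) gives $\gamma j=(C'-C)Q$ on $E$. ∎

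**Proof of Theorem 2.2.** Let $\sigma W$ and $\sigma'W'$ agree on $\Gamma(X)$. We use induction on the total number of letters. Suppose that one word, say $W'$, is empty. Testing on $\delta_0$ shows that $W$ has no envelope, and testing on the zero function then shows that it has no addition. So $W$ is empty and $\sigma=\sigma'$.

Otherwise, by Lemma 2.4, both words begin with letters of the same kind. Let $\gamma$ be the smaller of their two parameters. The identity has the form $Uq_\gamma=U'q_\gamma$ or $Ue_\gamma=U'e_\gamma$, where $U,U'$ have fewer letters in total. Since

$$q_\gamma\delta_u=\delta_u+\gamma j(u),\qquad e_\gamma\langle p,\cdot\rangle=\langle p,\cdot\rangle-\gamma j(p),$$

the chains $U,U'$ agree on all $\delta_u$, or on all continuous linear functions. In either case they agree on $\Gamma(X)$, and the induction hypothesis applies. ∎

**Proof of Corollary 2.3.** If $U=\sigma_{c,\rho}W$ is self-dual, then $U$ and $U^\dagger$ agree on all $\delta_p$ with $p\in X^*$, and so on $\Gamma(X^*)$. By Theorem 2.2 they have the same normal form. Passing to $U^\dagger$ changes the kind of the first letter, so $W$ is empty, and $\rho=c/\rho$. ∎

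### 2.3. Smoothing by a single infimum

Given a finite, continuous, convex *kernel* $K$ on $X\times X$, let

$$T_Kf(x)=\inf_u\{f(u)+K(u,x)\}.$$

A positive coefficient in front of $f(u)$ can be removed by a dilation, which does not affect self-duality. By (1),

$$(T_Kf)^*(y)=\min_p\{f^*(p)+K^*(-p,y)\}.$$

Testing on linear $f$ shows that a formula for $K$ gives a self-dual operator on $X$ exactly when

$$K^*(-p,y)=K(p,y)\qquad\text{for all }p,y\in X^*.\tag{11}$$

For $\tau>0$, define

$$M_\tau(u,x)=\frac1{2\tau}j(x-u)+\frac\tau2j(x+u),$$

$$P_\tau(u,x)=\frac1{4\tau}\Big[j\big((1+\tau)x-(1-\tau)u\big)+j\big((1-\tau)x-(1+\tau)u\big)\Big].$$

**Theorem 2.5.** *The operators $T_{M_\tau}$ and $T_{P_\tau}$ are self-dual on every Banach space. Conversely, let $K(u,x)=\sum_{k=1}^Nj(a_ku+b_kx)$ with real $a_k,b_k$. If $T_K$ is self-dual on one space that is not Hilbert, then $K=M_\tau$ or $K=P_\tau$ for some $\tau>0$.*

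In a Hilbert space the two kernels coincide. There, for $\tau<1$, expanding the squares gives $s_\lambda=T_{M_\tau}\sigma_{\rho^2,\rho}$ with $\lambda=2\tau/(1+\tau^2)$ and $\rho=\sqrt{1-\lambda^2}$.

The family $P_\tau$ is not new. For $\tau<1$ and $\rho=(1-\tau)/(1+\tau)$, the function $T_{P_\tau}\sigma_{\rho^2,\rho}f$ is the kernel average [3] of $f$ and $j$, with weights $\rho^2$, $1-\rho^2$ and kernel $j$. The kernel $M_\tau$ is the midpoint rule for the integral in (14) below, on an interval of length $2\tau$.

We need the following form of Carlsson's theorem [5], and include a short proof.

**Lemma 2.6.** *Let $\ell_0,\dots,\ell_N$ be nonzero linear forms on $\mathbb R^2$, with $\ell_0$ proportional to none of the others. If $j\circ\ell_0$ is a linear combination of $j\circ\ell_1,\dots,j\circ\ell_N$ on $X\times X$, then $X$ is Hilbert.*

**Proof.** After a change of variables, $j(y)=\sum_k w_kj(x+b_ky)$ for all $x,y$. In a plane $E$, Alexandrov's theorem provides a point $x$ at which $j|_E$ has a second-order expansion. The identity gives such an expansion at $0$. By homogeneity, $j|_E$ is quadratic. ∎

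**Proof of Theorem 2.5.** For a given $\tau$, write $K(u,x)=L(\xi,\eta)$, where

$$\xi=(x-u)/\sqrt{2\tau},\qquad \eta=\sqrt{\tau/2}\,(x+u).$$

As $2\langle y,x\rangle-2\langle p,u\rangle=\langle y+p,x-u\rangle+\langle y-p,x+u\rangle$, condition (11) becomes

$$L^*(\xi^*,\eta^*)=L(\eta^*,\xi^*).\tag{12}$$

For $M_\tau$ and $P_\tau$, the function $L$ is $j(\xi)+j(\eta)$ and $j\big(\frac{\xi+\eta}{\sqrt2}\big)+j\big(\frac{\xi-\eta}{\sqrt2}\big)$, respectively. Both are symmetric and satisfy $L^*=L$. This proves the first assertion.

For the converse, take a unit vector $v$ and $v^*\in Jv$. The projection $\langle v^*,\cdot\rangle v$ has norm one, so (11) for $p,y\in\mathbb Rv^*$ is (11) for the space $\mathbb R$. It says that the matrix $G$ of the form $\sum(a_ku+b_kx)^2$ is positive definite, with $\det G=1$ and $G_{11}=G_{22}$. For $\tau=G_{11}+G_{12}$, this form is $\xi^2+\eta^2$. After merging terms, $L=\sum_{k=1}^Nj\circ\ell_k$, where the forms $\ell_k$ are nonzero and pairwise nonproportional, and

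$$\sum_k\langle\ell_k(\xi^*,\eta^*),\ell_k(\xi,\eta)\rangle=\langle\xi^*,\xi\rangle+\langle\eta^*,\eta\rangle.$$

The Fenchel–Young inequality, applied termwise, gives $L^*\le L$. By (12), $L(\eta^*,\xi^*)\le L(\xi^*,\eta^*)$ for all arguments. So $L$ is symmetric on $X^*\times X^*$, and $L^*=L$. For $(\xi^*,\eta^*)\in\partial L(\xi,\eta)$, all the termwise inequalities are then equalities:

$$\ell_k(\xi^*,\eta^*)\in J\ell_k(\xi,\eta),\qquad k=1,\dots,N.$$

Suppose $N\ge3$. Since $\ell_3$ is a combination of $\ell_1,\ell_2$ with nonzero coefficients, for all $v,w\in X$ there are $v^*\in Jv$ and $w^*\in Jw$ with $v^*+w^*\in J(v+w)$. Hence

$$\|v+w\|^2=\|v\|^2+\|w\|^2+\langle v^*,w\rangle+\langle w^*,v\rangle.$$

Let $v,w$ be points of a plane $E$ at which $j|_E$ is differentiable. Then $v^*|_E$ and $w^*|_E$ are unique, and adding the same equation for $v,-w$ gives the parallelogram law. Such points are dense in $E$, so $X$ is Hilbert, a contradiction.

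Thus $N=2$, and $L(\xi,\eta)=j(a\xi+b\eta)+j(b\xi-a\eta)$ with $a^2+b^2=1$. By the symmetry of $L$ and Lemma 2.6 on $X^*$, the vector $(a,b)$ is proportional to $(a,-b)$ or to $(b,a)$. The first case gives $M_\tau$ and the second gives $P_\tau$. ∎

Both families do smooth and approximate.

**Lemma 2.7.** *Let $K$ be $M_\tau$ or $P_\tau$, and let $f\in\Gamma(X)$.*

(*a*) *$T_Kf$ is finite and continuous, and converges to $f$ pointwise and in the sense of Mosco as $\tau\searrow0$.*

(*b*) *If $X$ is reflexive and $j$ is Fréchet differentiable on $X$ and on $X^*$, then $T_Kf$ and its conjugate are Fréchet differentiable.*

**Proof.** We have $K(x,x)=2\tau j(x)$ and, by convexity of $j$, $K(u,x)\ge j(x-u)/(2\tau)$. Hence

$$e_{2\tau}f\le T_Kf\le f+2\tau j.$$

The envelopes are weakly lower semicontinuous and increase to $f$, which gives the convergence. Finiteness and continuity follow from the further bound $T_Kf\le f(u)+K(u,\cdot)$ with $u\in\operatorname{dom}f$.

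In (b), the infimum defining $T_Kf(x)$ is attained at some $u$. The differentiable function $f(u)+K(u,\cdot)$ then touches the convex function $T_Kf$ from above at $x$, so $T_Kf$ is differentiable there. The conjugate is $T_K(f^*)$, to which the same argument applies. ∎

### 2.4. Formulas with auxiliary variables

Let $V$ be a subspace of $\mathbb R^2\times\mathbb R^N$. Let $V_X$ consist of the points $(u,x,z)\in X^2\times X^N$ that satisfy the linear equations defining $V$, and put

$$K_V(u,x)=\inf\Big\{\sum_{k=1}^Nj(z_k)\ \Big|\ (u,x,z)\in V_X\Big\}.$$

This covers every infimum of a finite sum of squared norms of linear combinations of $u$, $x$ and auxiliary variables. The kernel is finite, and then continuous, exactly when $V$ projects onto the first factor $\mathbb R^2$. Call such a $V$ *shortest* if no subspace with a smaller $N$ gives the same kernel on all Banach spaces. By (1), $K_V^*(-p,y)=K_{V^\dagger}(p,y)$, where

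$$V^\dagger=\{(p,y,r)\mid yx-pu=r\cdot z\ \text{ for all }(u,x,z)\in V\}.$$

**Theorem 2.8.** *Two shortest subspaces that give the same kernel on all Banach spaces differ by a signed permutation of the last $N$ coordinates. Consequently, for a shortest $V$, the operator $T_{K_V}$ is self-dual on all Banach spaces if and only if $V^\dagger$ differs from $V$ by such a permutation.*

For example, the condition on $V^\dagger$ holds for

$$\mu^{-1}j(x-u)+\inf_w\{j(u-w)+j(x-w)+\mu j(w)\},\qquad\mu>0,$$

where conjugacy exchanges the first and last terms. This kernel is modeled on the bridged-T network of circuit theory.

**Proof.** Let $\mathcal E$ be the class of finite-dimensional spaces on which $j$ is $C^1$ and strongly convex. Such norms approximate every finite-dimensional norm. Also, $K_V(u,x)$ is the infimum of its values in the finite-dimensional subspaces containing $u$ and $x$. So kernels that agree on $\mathcal E$ agree on all spaces.

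Let $V,V'$ be shortest, with the same kernel. An *instance* is a triple $(X,u,x)$ with $X\in\mathcal E$. It has unique minimizers $z$ and $z'$ for $V$ and $V'$. Let $V_0\subset V$ be spanned by the vectors obtained by applying some $x^*\in X^*$ to each coordinate of $(u,x,z)$, over all instances. Define $V_0'$ likewise. Then $K_{V_0}=K_V$, because all minimizers lie in $(V_0)_X$.

Minimization in an $\ell_2$-sum of instances takes place separately in each summand. A suitable finite sum is therefore a single instance that generates both $V_0$ and $V_0'$. Fix it. Its vectors $z_k$ are nonzero and pairwise nonproportional. Otherwise the same relation would hold on $V_0$, and a term of $K_{V_0}$ could be dropped or two terms merged. The same is true of the $z_k'$.

Let $\eta$ be even, homogeneous of degree two, and smooth on $X\setminus\{0\}$. For small $|\varepsilon|$, the function $j+\varepsilon\eta$ defines another space in $\mathcal E$. Multiplying quadratic forms by angular cutoffs, we can prescribe the gradients $\nabla\eta(z_k)$ freely.

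Suppose $V_0\ne V$. Both project onto $\mathbb R^2$, so there is $(0,0,w)\in V$ with $w\ne0$ orthogonal to every $w^0$ such that $(0,0,w^0)\in V_0$. Prescribe $\nabla\eta(z_k)=w_kx^*$ with $x^*\ne0$. Then $\sum_k w_k^0\nabla(j+\varepsilon\eta)(z_k)=0$ for all these $w^0$. So $z$ remains optimal for $V_0$ in the perturbed norm, and hence for $V$. This forces $\sum_kw_k\nabla(j+\varepsilon\eta)(z_k)=0$ for all small $\varepsilon$, and thus $\sum_kw_k^2x^*=0$, which is false. Therefore $V_0=V$, and likewise $V_0'=V'$.

Finally, differentiate $K_V(u,x)=K_{V'}(u,x)$ with respect to $\varepsilon$ at $0$. As the minimizers are unique, Danskin's formula gives $\sum\eta(z_k)=\sum\eta(z_k')$ for every $\eta$. Taking $\eta$ supported near one line at a time shows that $z'$ is a signed permutation of $z$. The instance generates $V$ and $V'$, so the first assertion follows.

If $T_{K_V}$ is self-dual on all spaces, then by (11) the subspace $V^\dagger$ gives the same kernel as $V$, with the same $N$. It is therefore shortest, and the first assertion applies. The converse follows from (11). ∎

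## 3. The case of saddle functions

### 3.1. Preliminaries

In this section $X$ and $Y$ are reflexive, and products carry the $\ell_2$-norm. We use the conventions of [6, Section 3.1]. A convex-concave function $h$ on $X\times Y$ is *proper and closed* if

$$F(x,r)=\sup_y\{h(x,y)+\langle r,y\rangle\},\qquad \varphi(p,y)=\sup_x\{\langle p,x\rangle-h(x,y)\}$$

are proper and conjugate to each other. In that case

$$\underline h(x,y):=\sup_p\{\langle p,x\rangle-\varphi(p,y)\}\le h(x,y)\le\inf_r\{F(x,r)-\langle r,y\rangle\}=:\overline h(x,y).$$

The function $F$ is the *convex parent* of $h$. A *conjugate* $h^*$ is any proper and closed saddle function with convex parent $(p,y)\mapsto\varphi(p,-y)$.

### 3.2. Smoothing of saddle functions

Let $K$ be $M_\tau$ or $P_\tau$, write $T=T_K$, and define

$$Sh(x,y)=\inf_u\sup_v\{h(u,v)+K(u,x)-K(v,y)\}.$$

The following extends [6, Theorem 3.2 and Corollary 3.3].

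**Theorem 3.1.** *Let $h$ be proper and closed on a product of reflexive spaces. Then $Sh$ is finite, proper and closed, and its two partial conjugates are $TF$ and $T\varphi$. Moreover, $(Sh)^*=S(h^*)$.*

**Proof.** On a product, $K$ is the sum of the kernels of the factors. Applying Theorem 2.5 in one variable at a time gives

$$\underline S(x,y):=\sup_p\{\langle p,x\rangle-T\varphi(p,y)\}=\sup_v\inf_u\{\underline h(u,v)+K(u,x)-K(v,y)\},$$

$$\overline S(x,y):=\inf_r\{TF(x,r)-\langle r,y\rangle\}=\inf_u\sup_v\{\overline h(u,v)+K(u,x)-K(v,y)\}.$$

Sections of $\varphi$ or $F$ that are identically $+\infty$ contribute to neither side. Thus $\underline S\le Sh\le\overline S$.

Theorem 2.5 on the product gives $T\varphi=(TF)^*$, so $\underline S(\cdot,y)$ is the biconjugate of $\overline S(\cdot,y)$. The latter function is convex and lies between the constant $-T\varphi(0,y)$ and the continuous function $TF(\cdot,0)$. It is therefore continuous, and $\underline S=Sh=\overline S$. This proves the first assertion, and shows that $Sh$ is the only proper and closed saddle function with convex parent $TF$. The second assertion follows because $T$ commutes with the isometry $(p,y)\mapsto(p,-y)$. ∎

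## 4. Application to problems of Bolza type

### 4.1. Continuous chains and their duals

Let $X$ be reflexive. Given $t\ge0$ and a measurable $\theta:[0,t]\to[0,1]$, define

$$W_\theta f(x)=\inf\Big\{f(z(0))+\int_0^t\big[\theta j(z)+(1-\theta)j(v)\big]ds\ \Big|\ \dot z=(1-\theta)v,\ z(t)=x\Big\},$$

where $v\in L^2((1-\theta)ds;X)$. The choice $\theta\equiv1$ gives $q_t$, the choice $\theta\equiv0$ gives $e_t$, and step functions with values in $\{0,1\}$ give all words. A general $\theta$ mixes the two operations continuously.

If $w\in L^2(\theta\,ds;X^*)$ and $\dot y=\theta w$, then

$$\langle y(t),z(t)\rangle-\langle y(0),z(0)\rangle=\int_0^t\big[\theta\langle w,z\rangle+(1-\theta)\langle y,v\rangle\big]ds.\tag{13}$$

Apply (1) in the variables $(z(0),v)$, with $G(z)=\int\theta j(z)$ on $L^2(\theta\,ds;X)$, and use (13). The result is

$$(W_\theta f)^*(p)=\min\Big\{f^*(y(0))+\int_0^t\big[(1-\theta)j(y)+\theta j(w)\big]ds\ \Big|\ \dot y=\theta w,\ y(t)=p\Big\}.$$

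That is, $(W_\theta f)^*=W_{1-\theta}(f^*)$, an instance of the duality of value functions in [10]. In particular, $\theta\equiv\frac12$ gives a self-dual operator. For $t=2\tau$, after a change of time, it is

$$B_\tau f(x)=\inf\Big\{f(z(0))+\int_0^\tau\big[j(z)+j(\dot z)\big]ds\ \Big|\ z(\tau)=x\Big\}.\tag{14}$$

Concatenation of arcs shows that $(B_\tau)$ is a semigroup. Also $e_\tau f\le B_\tau f\le f+\tau j$, so $B_\tau f\to f$ as in Lemma 2.7(a).

### 4.2. Uniqueness of the self-dual mixture

Let $g(x,y)=j(x)+j(y)-\langle y,x\rangle\ge0$. We use the following third-order condition.

**(C)** There are $a,b\in X$, $a^*,b^*\in X^*$, a number $\kappa\ne0$ and a polynomial $Q$ of degree at most two such that, as $r\to0$,

$$j(a+rb)=Q(r)+\kappa r^3+o(r^3),\qquad g(a+rb,a^*+rb^*)=o(r^3).$$

It implies that $a\ne0$ and $a^*\in Ja$. It passes from $X$ to $X^*$, with $-\kappa$ in place of $\kappa$.

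Suppose that a finite-dimensional subspace $E$ is the range of a norm-one projection, and that $j|_E$ is $C^3$ near some $a$, with $D^2j(a)$ positive definite and $D^3j(a)[b,b,b]\ne0$. Then (C) holds with $a^*=Dj(a)$ and $b^*=D^2j(a)b$, extended by the projection. Indeed, $Dj(a+rb)=a^*+rb^*+O(r^2)$, and the conjugate of $j|_E$ is $C^2$ near $a^*$, so the value of $g$ is $O(r^4)$. This covers two classes of spaces.

- *$L^p$ of dimension at least two, for $1<p<\infty$, $p\ne2$.* Take $E=\ell_p^2$, spanned by two disjointly supported functions. On the open quadrant, $j$ has a positive definite Hessian and is not quadratic.
- *Finite-dimensional non-Hilbert spaces whose norm is $C^3$ away from $0$.* The Hessian of $j$ is positive definite where the unit ball touches a circumscribed ellipsoid centered at $0$. If $D^3j$ vanished wherever $D^2j$ is positive definite, connectedness of $X\setminus\{0\}$ would make $D^2j$ constant.

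**Theorem 4.1.** *Let $X$ be reflexive and satisfy* (C). *Then the action of $U=W_\theta\sigma_{c,\rho}$ on $\Gamma(X)$ determines $c$, $\rho$, $t$, and $\theta$ almost everywhere. In particular, $U$ is self-dual on $X$ if and only if $\theta=\frac12$ almost everywhere and $c=\rho^2$.*

The proof reads the unknown coefficient from a higher-order term, an idea familiar from nonlinear inverse problems [8]. The passage between a measure and a monotone curve is borrowed from the theory of strings [7].

**Proof.** Adding constants to $f$ determines $c$, so we may assume $c=1$. Let $z$ be an admissible arc ending at $x$, and let $\dot y=\theta w$ with $y(0)=p/\rho$. By (13), the cost of $z$ in the problem defining $U\langle p,\cdot\rangle(x)$ equals a quantity independent of $(z,v)$ plus

$$\int_0^t\big[\theta g(z,w)+(1-\theta)g(v,y)\big]ds.\tag{15}$$

Since $g\ge0$, that cost exceeds the infimum by at most (15).

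*Step 1: the quadratic term.* Consider the scalar system

$$\dot\phi=(1-\theta)\pi,\qquad\dot\pi=\theta\phi,\qquad(\phi(0),\pi(0))=(\rho\zeta_1,\zeta_2/\rho).\tag{16}$$

Let $\Phi$ be the matrix of $\zeta\mapsto(\phi(t),\pi(t))$. Then $\det\Phi=1$ and $\Phi_{11}/\rho\ge1$. For $(z,v,w,y)=(\phi a,\pi a,\phi a^*,\pi a^*)$, the integral (15) vanishes. Writing $\xi=\phi(t)$, we find

$$U\langle\zeta_2a^*,\cdot\rangle(\xi a)=\big(\zeta_1\zeta_2+\phi(t)\pi(t)\big)j(a)=\frac{\Phi_{21}\xi^2+2\xi\zeta_2-\Phi_{12}\zeta_2^2}{\Phi_{11}}\,j(a).$$

So $U$ determines $\Phi$ and the sign of $\rho$. After a reflection we may assume $\rho>0$.

*Step 2: the cubic term.* Let $(\psi,\omega)$ solve (16) with $\zeta=(1,1)$; both components are positive. Write the solution with $\zeta=(-1,1)$ as $(\alpha\psi,\beta\omega)$. The Wronskian of the two solutions is $2$, so

$$\beta-\alpha=\frac2{\psi\omega},\qquad\dot\alpha=\frac{2(1-\theta)}{\psi^2},\qquad\dot\beta=-\frac{2\theta}{\omega^2}.$$

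Hence $-1\le\alpha\le\alpha(t)<\beta(t)\le\beta\le1$. For $|\nu|<1$, the pair $\phi=(1-\nu\alpha)\psi$, $\pi=(1-\nu\beta)\omega$ is the solution with $\zeta=(1+\nu,1-\nu)$, and it is positive. Take

$$z=\phi a+\varepsilon\psi b,\quad v=\pi a+\varepsilon\omega b,\quad w=\phi a^*+\varepsilon\psi b^*,\quad y=\pi a^*+\varepsilon\omega b^*.$$

The data $p=(1-\nu)a^*+\varepsilon b^*$ and $x=z(t)$ depend on $U$ only through $\Phi$. By (C) and homogeneity, (15) is $o(\varepsilon^3)$. Expanding the cost of $z$ shows that the coefficient of $\varepsilon^3$ in $U\langle p,\cdot\rangle(x)$ is

$$\kappa\int_0^t\Big[\frac{\theta\psi^2}{1-\nu\alpha}+\frac{(1-\theta)\omega^2}{1-\nu\beta}\Big]ds=\kappa\int_{[-1,1]}\frac{d\mu(r)}{1-\nu r}.$$

Here $\mu$ is the image of $\theta\psi^2ds$ under $\alpha$ plus the image of $(1-\theta)\omega^2ds$ under $\beta$. The power series in $\nu$ gives all moments of $\mu$. So $U$ determines $\mu$, and also the first of the two summands, which is the restriction of $\mu$ to $[-1,\alpha(t)]$.

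*Step 3: recovery of $\theta$.* Put $m(s)=\int_0^s\theta\psi^2$. The curve $(\alpha,m)$ starts at $(-1,0)$ and traces the graph of the distribution function of this restriction, with its jumps filled in. The parameter $r=\alpha+m$ is a bi-Lipschitz function of $s$. Thus $U$ determines $\alpha$ and $m$ as Lipschitz functions of $r$. With $k=1/\psi$, system (16) becomes

$$\frac{dk}{dr}=-\frac\omega2\frac{d\alpha}{dr},\qquad\frac{d\omega}{dr}=k\frac{dm}{dr}.$$

This system is linear with bounded coefficients, and its terminal values are given by $\Phi$. So $\psi$ is determined as a function of $r$. Finally,

$$\theta\,ds=\psi^{-2}dm,\qquad(1-\theta)\,ds=\tfrac12\psi^2d\alpha,$$

which determines $s$ as a function of $r$, and hence $t$ and $\theta$. The initial value of $\psi$ is $\rho$.

Self-duality of $U$ means that $W_{1-\theta}\sigma_{c,c/\rho}=W_\theta\sigma_{c,\rho}$ on $\Gamma(X^*)$. Since $X^*$ satisfies (C), the last assertion follows from the first. ∎

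We do not know whether (C) can be replaced by the assumption that $X$ is not Hilbert. Nor do we know whether one non-Hilbert space can replace all Banach spaces in Theorem 2.8, as it does in Theorems 2.2 and 2.5.
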